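\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\spn}{\operatorname{span}}

\title{Kolmogorov--Arnold Networks for Generic Homogeneous Quadratic Vector Fields
Have Minimal Width $2n-\sqrt{2n}+O(1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the least width at which a Kolmogorov--Arnold network (KAN) of
unrestricted depth represents a generic homogeneous quadratic vector field on
$\R^n$ differs from $2n-\sqrt{2n}$ by less than $5/2$. The lower bound allows
arbitrary $C^2$ edge functions. The upper bound uses quadratic edges and $O(n)$
layers, which is the optimal order at this width. The width needed for all
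quadratic fields is $2n-\Theta(\sqrt n)$, and it is exactly $4$ when $n=3$. These
results extend the width-$3$ obstruction of Slote, Fish and Bollt to every
dimension and remove its hypothesis on how the hidden layers produce quadratic
terms. For their example, the Lorenz system, that hypothesis is essential: we
write the Lorenz field as a $[3,3,3,3]$ KAN with cubic edges, and we classify the
polynomial architectures that represent it.
\end{abstract}

\section*{Introduction}

This work determines how wide a Kolmogorov--Arnold network \citep{liu} must be to
contain a quadratic governing equation exactly. Quadratic vector fields include
the Lorenz system \citep{lorenz}, the equations of a free rigid body, and Galerkin
truncations of the Burgers and Kuramoto--Sivashinsky equations. A KAN that is used
for equation discovery has to assemble their products from sums and univariate
functions. One product is easily obtained as a difference of squares. The
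difficulty lies in obtaining many products while the same few nodes also carry the
state and the partial results.

\citet{kandy}, hereafter called the KANDy paper, motivate their architecture by an
obstruction of this kind. They prove that the span of three squares of linear
forms cannot contain both $xy$ and $xz$. Hence a $[3,3,3,3]$ KAN with polynomial
edges cannot represent the Lorenz field, \emph{provided} that its quadratic terms
come from three such squares. They go on to argue that greater depth does not
help. Two questions remain. Is there a width obstruction that holds without a
hypothesis on the hidden layers? If so, how large does it become in dimension $n$?

\subsection*{Recent Work}

In \citet{higher}, the KANDy architecture is extended to higher-order equations,
and one additive layer is separated from two. In \citet{howard}, the Lorenz system
is fitted with five hidden nodes, two of which are multiplication nodes.
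\citet{ismailov} gives conditions for universality of KANs. \citet{tankman} turns
computation trees into deep KANs, with an upper bound on the width and no matching
lower bound.

For multilayer perceptrons, the minimal width for uniform approximation has been
studied extensively. Upper bounds near $n+m$, for $n$ inputs and $m$ outputs, come
from storing the inputs while the outputs accumulate \citep{hanin,kidger}.
Topological lower bounds such as those of \citep{hwang,chu} use monotone
activations, so they do not apply to general KAN edges. \citet{kileel} show that a
layer of width $2n-2$ is a bottleneck for sufficiently deep networks with a power
activation. There the degree of the target grows exponentially with the depth,
whereas here it is two. We know of no earlier determination of the width needed
for quadratic fields, even to leading order.

\subsection*{Our Contribution}

Our main result, Theorem~\ref{thm:main}, states that for $n\ge2$ and a generic
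homogeneous quadratic field $Q$ on $\R^n$, the least width $w(Q)$ of a KAN of any
depth that represents $Q$ satisfies
\[
\bigl|\,w(Q)-(2n-\sqrt{2n})\,\bigr|<\tfrac52 .
\]
This holds for every class of edge functions between the polynomials of degree at
most two and the $C^2$ functions. In addition, we (i) show that every quadratic
field has a representation of width at most $2n-\lfloor\sqrt{n/2}\rfloor$,
(ii) find the exact widths of the Euler top and the Hopf map, and (iii) list all
architectures that represent the Lorenz field with polynomial edges. The last
result corrects the claim in \citep{kandy} that depth cannot overcome the Lorenz
obstruction at width $3$.

\section*{Mathematical Background}
\stepcounter{section}

We first fix the network model and the notation for quadratic maps, and then recall
three examples.

\subsection*{Kolmogorov--Arnold Networks}

A KAN with architecture $[n_0,\dots,n_L]$ is a composition of $L$ layers
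\[
x^{(l+1)}_j=\sum_{i=1}^{n_l}\phi_{l,i,j}\bigl(x^{(l)}_i\bigr),
\qquad 1\le j\le n_{l+1},\quad 0\le l<L .
\]
The univariate functions $\phi_{l,i,j}$ are its \emph{edges}. Its \emph{width} is
$\max_{0\le l\le L} n_l$ and its \emph{size} is $n_0+\dots+n_{L-1}$. There are no
multiplication nodes or skip connections. Quadratic and cubic edges are polynomials
of degree at most two and three. The class of $C^2$ edges contains the monomial
dictionaries of \citep{kandy}, as well as cubic splines with simple knots plus a
smooth base function.

\subsection*{Quadratic Maps}

A quadratic map $F:\R^n\to\R^m$ has polynomial components of degree at most two. It
is a field if $m=n$. We write $Q=(Q_1,\dots,Q_m)$ for its homogeneous part of
degree two, and $Q_\lambda=\sum_i\lambda_iQ_i$ for $\lambda\in\R^m$. A property
holds for \emph{generic} $Q$ if it holds outside the zero set of a nonzero
polynomial in the coefficients of $Q$. In particular, it holds on an open set of
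full measure.

Let $V$ be the space of linear forms on $\R^n$. For a subspace $U\subset V$, let
$S^2U$ be the span of the products of two elements of $U$. We call $Q$
\emph{$(j,k,r)$-compressible} if there are a subspace $E\subset\R^m$ of dimension
$j$, a subspace $U\subset V$ of codimension $k$, and $\ell_1,\dots,\ell_r\in V$
such that
\begin{equation}\label{eq:compress}
Q_\lambda\in S^2U+\spn\{\ell_1^2,\dots,\ell_r^2\}\qquad\text{for all }\lambda\in E .
\end{equation}
The condition is vacuous for $j\le0$. It persists when $j$ or $k$ is decreased and
when $r$ is increased. In this language, the algebraic statement of \citep{kandy}
is that $(xy,xz)$ is not $(2,3,3)$-compressible.

\subsection*{Lorenz System, Euler Top, and Hopf Map}

The Lorenz field and the field of the Euler top are
\begin{align}
F(x,y,z)&=\bigl(\sigma(y-x),\ \rho x-y-xz,\ xy-\beta z\bigr),&&\sigma\beta\ne0,
\label{eq:lorenz}\\
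F(x,y,z)&=(c_1yz,\ c_2zx,\ c_3xy),&&c_1c_2c_3\neq0.\label{eq:euler}
\end{align}
The Hopf map is the quadratic map from $\mathbb{C}^2=\R^4$ to $\R^3$ given by
\begin{equation}\label{eq:hopf}
h(z_1,z_2)=\bigl(2\operatorname{Re}(z_1\bar z_2),\ 2\operatorname{Im}(z_1\bar z_2),\
|z_1|^2-|z_2|^2\bigr).
\end{equation}

\section*{Methods}
\stepcounter{section}

This section outlines the two sides of the main theorem. Formal statements and
complete arguments are in the Proofs section.

\subsection*{The First Loss of Rank}

Width $2n$ suffices for any polynomial field, by the register idea of
\citep{hanin,kidger}. Indeed, a polynomial is a sum of univariate polynomials in
linear forms. So $n$ nodes can hold the state in changing linear coordinates while
$n$ others collect the outputs. The question is how many of these nodes can be
saved.

Suppose that $\delta$ nodes are saved. We expand every node to second order at the
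origin, as in Strassen's treatment of circuits for quadratic forms
\citep{strassen}. The input has Jacobian of rank $n$ and the output has Jacobian
zero, so there is a first layer at which the rank falls. Just before it, $n$
dimensions are occupied by linear terms, and at most $n-\delta$ quadratic forms are
stored. For generic $Q$ and $\delta\ge\sqrt n+1$, the rank must fall by at least
$\delta-1$ at once. Later layers cannot create quadratic terms in the lost
directions. This one layer must therefore supply about $\delta^2$ products, and it
has fewer than $2n$ squares available. A dimension count turns this into the bound
$\delta<\sqrt{2n}+5/2$.

\subsection*{Reusing Occupied Nodes}

To match the bound, almost every node of the critical layer has to be squared to
good effect. The $n$ state nodes alone give about $n$ products, which saves only
about $\sqrt n$ nodes. The other nodes hold finished outputs, and squaring them
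produces unwanted terms of higher degree. We arrange the stored outputs along
linear relations among quadratic monomials (Lemma~\ref{lem:syzygy}). The unwanted
terms then reduce to a polynomial in the quantities that survive the layer, and
they can be subtracted exactly afterwards.

\section*{Results}
\stepcounter{section}

We begin with the low-dimensional examples and then turn to arbitrary dimension.

\subsection*{Lorenz System}

The following three layers compute \eqref{eq:lorenz} on all of $\R^3$:
\begin{equation}\label{eq:network}
\begin{aligned}
a&=x, & b&=x+y, & c&=x+\tfrac12x^2+\tfrac12y^2-\beta z,\\[2pt]
u&=b-2a, & p&=c-a, &
g&=(\rho+1)a-b+\tfrac1\beta\bigl(\tfrac12c^2-\tfrac12a^2-\tfrac13a^3-\tfrac1{12}b^3\bigr),\\[2pt]
F_1&=\sigma u, & F_3&=p-\tfrac12u^2, &
F_2&=g+\tfrac1\beta\bigl(\tfrac1{12}u^3-\tfrac12p^2\bigr).
\end{aligned}
\end{equation}
This is a $[3,3,3,3]$ KAN with cubic edges. Theorem~\ref{thm:lorenz} shows that
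$[3,3,3,3]$ and $[3,4,3]$ are precisely the minimal polynomial architectures.

The network is consistent with the conditional theorem of \citep{kandy}, since its
quadratic terms come from five squares spread over three layers. It does refute the
unconditional reading. After an identity layer is appended, it also refutes the
inductive statement in \citep{kandy} that the quadratic parts of each hidden layer
are spanned by three squares. That induction omits the quadratic terms that a node
inherits through the linear terms of its edges.

\subsection*{Euler Top and Hopf Map}

An unconditional width-$3$ obstruction does hold for another classical system. No
KAN of width $3$ with $C^2$ edges, however deep, agrees with the Euler top near the
origin. Width $4$ suffices for every quadratic field on $\R^3$. Similarly, the Hopf
map needs width exactly $5$ near the origin of $\R^4$ (Theorem~\ref{thm:small}).

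\subsection*{Quadratic Fields in Any Dimension}

For generic $Q$, Theorem~\ref{thm:main} gives
\[
2n-\sqrt{2n}-\tfrac52<w(Q)<2n-\sqrt{2n}+\tfrac52 .
\]
For example, $88\le w(Q)\le92$ when $n=50$, and $9898\le w(Q)\le9902$ when
$n=5000$. The lower bound only requires agreement with $Q$ to second order at one
point. The upper bound permits arbitrary linear and constant terms.
Theorem~\ref{thm:all} covers the nongeneric fields with width
$2n-\lfloor\sqrt{n/2}\rfloor$. Thus the least width that serves all quadratic
fields is $2n-\Theta(\sqrt n)$.

\section*{Discussion}

The results support the premise of KANDy that depth does not replace width, although
the Lorenz system is not an instance of it. For generic homogeneous quadratic
fields, no amount of depth brings the width below $(2-o(1))n$. Since width $2n$
suffices in every degree, quadratic fields already attain the worst case among
polynomial fields to leading order.

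Several questions are left open. We do not determine the bounded term in $w(Q)$.
For the worst quadratic field, the coefficient of $\sqrt n$ is only located between
$1/\sqrt2$ and $\sqrt2$. The general lower bound needs a point where the Jacobian
of the network vanishes. It therefore does not address fields with a generic linear
part, uniform approximation, or agreement only on an attractor or a sphere.

\begin{thebibliography}{99}
\bibitem[Liu et al.(2025)]{liu} Z. Liu et al. KAN: Kolmogorov--Arnold networks.
\emph{ICLR}, 2025. arXiv:2404.19756.
\bibitem[Lorenz(1963)]{lorenz} E. N. Lorenz. Deterministic nonperiodic flow.
\emph{J. Atmos. Sci.} 20:130--141, 1963.
\bibitem[Slote et al.(2026)]{kandy} K. Slote, J. Fish, and E. Bollt. KANDy:
Kolmogorov--Arnold networks and dynamical system discovery. arXiv:2602.20413, 2026.
\bibitem[Slote and Fish(2026)]{higher} K. Slote and J. Fish. Higher-order
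Kolmogorov--Arnold networks for dynamics. arXiv:2610.02637, 2026.
\bibitem[Howard et al.(2026)]{howard} A. A. Howard, N. Zolman, B. Jacob,
S. L. Brunton, and P. Stinis. SINDy-KANs: Sparse identification of non-linear
dynamics through Kolmogorov--Arnold networks. arXiv:2603.18548, 2026.
\bibitem[Ismailov(2026)]{ismailov} V. Ismailov. Necessary and sufficient conditions
for universality of Kolmogorov--Arnold networks. arXiv:2604.23765, 2026.
\bibitem[Tankman(2026)]{tankman} A. Tankman. Layer-wise Lipschitz-product control
for deep Kolmogorov--Arnold network representations of compositionally structured
functions. arXiv:2604.26444, 2026.
\bibitem[Hanin and Sellke(2017)]{hanin} B. Hanin and M. Sellke. Approximating
continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
\bibitem[Kidger and Lyons(2020)]{kidger} P. Kidger and T. Lyons. Universal
approximation with deep narrow networks. \emph{COLT}, 2020. arXiv:1905.08539.
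\bibitem[Hwang(2023)]{hwang} G. Hwang. Minimum width for deep, narrow MLP: A
diffeomorphism approach. arXiv:2308.15873, 2023.
\bibitem[Chu and Weinkove(2026)]{chu} B. Chu and B. Weinkove. The minimal width of
neural networks and immersions of real projective space. arXiv:2610.20229, 2026.
\bibitem[Kileel et al.(2019)]{kileel} J. Kileel, M. Trager, and J. Bruna. On the
expressive power of deep polynomial neural networks. \emph{NeurIPS}, 2019.
arXiv:1905.12207.
\bibitem[Strassen(1973)]{strassen} V. Strassen. Vermeidung von Divisionen.
\emph{J. Reine Angew. Math.} 264:184--202, 1973.
\bibitem[Bochnak et al.(1998)]{bcr} J. Bochnak, M. Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Flanders(1962)]{flanders} H. Flanders. On spaces of linear transformations
with bounded rank. \emph{J. London Math. Soc.} 37:10--16, 1962.
\bibitem[Bre\v{s}ar and \v{S}emrl(1999)]{bresar} M. Bre\v{s}ar and P. \v{S}emrl. On
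locally linearly dependent operators and derivations. \emph{Trans. Amer. Math.
Soc.} 351:1257--1275, 1999.
\end{thebibliography}

\appendix
\section*{Proofs}
\stepcounter{section}

\begin{theorem}\label{thm:lorenz}
The Lorenz field \eqref{eq:lorenz} is represented by a KAN with polynomial edges
and architecture $[3,n_1,\dots,n_{L-1},3]$ if and only if either $L=2$ and
$n_1\ge4$, or $L\ge3$ and every $n_l\ge3$. Cubic edges suffice in these cases.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} The four hidden nodes $x\pm y$, $x\pm z$ give the architecture
$[3,4,3]$ by polarization. In \eqref{eq:network} we have $u=y-x$ and
$p=\frac12(x^2+y^2)-\beta z$, so $F_1$ and $F_3$ are correct. Since $c=x+p$,
\[
\tfrac12(c^2-a^2-p^2)=xp=\tfrac12x^3+\tfrac12xy^2-\beta xz,
\qquad
\tfrac13a^3+\tfrac1{12}(b^3-u^3)=\tfrac12x^3+\tfrac12xy^2 .
\]
Subtracting shows that $F_2=\rho x-y-xz$. Zero nodes and identity layers give the
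other listed architectures.

\emph{Necessity.} The Jacobian is
\[
DF=\begin{pmatrix}-\sigma&\sigma&0\\ \rho-z&-1&-x\\ y&x&-\beta\end{pmatrix}.
\]
Its first and third rows are independent and annihilate
$\xi=(\beta,\beta,x+y)^\top$. Hence $DF$ is invertible off the surface
\[
\Sigma:\quad z=\rho-1-x(x+y)/\beta ,
\]
and on $\Sigma$ its kernel is $\R\xi$. On $\Sigma$ we also have $\eta(x)DF=0$, where
$\eta(x)=\bigl((\beta+x^2)/\sigma,\ \beta,\ -x\bigr)$.

Invertibility off $\Sigma$ forces every $n_l\ge3$. The nonzero mixed derivative of
$F_3$ excludes $L=1$. It remains to exclude $F=K\circ H$, where $H$ and $K$ are
polynomial layers from $\R^3$ to $\R^3$. We use $(x,y)$ as coordinates on $\Sigma$.

Suppose first that $\det DH$ vanishes identically on $\Sigma$. As
$\ker DH\subset\ker DF$, we get $DH\,\xi=0$ there. Thus every linear combination
$A(x)+B(y)+C(z)$ of the components of $H$ satisfies
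\[
\beta A'(x)+\beta B'(y)+(x+y)\,C'\bigl(\rho-1-x(x+y)/\beta\bigr)=0 .
\]
If $C'$ had degree $e\ge1$, the last term would contain the monomial $x^ey^{e+1}$,
which the other terms cannot cancel. So $C'$ is constant. When this constant is
zero, $A'(x)=-B'(y)$, and the combination is an affine function of $y-x$.
Consequently the components of $H$ span at most two dimensions modulo constants.
Then $\det DH=0$ everywhere, a contradiction.

Otherwise $DH$ is invertible on a nonempty open subset of $\Sigma$, and
$\eta(x)DK(H)=0$ there. The $i$th column of $DK$ is a polynomial vector $k_i$ in the
$i$th variable alone, and $k_i\ne0$ because $\det DF\not\equiv0$. The entries of
$\eta$ are linearly independent polynomials, so $P_i(X,Y)=\eta(X)k_i(Y)$ is a
nonzero polynomial. It satisfies $P_i\bigl(x,H_i|_\Sigma(x,y)\bigr)=0$ identically.
For all but finitely many $x$, the polynomial $y\mapsto H_i|_\Sigma(x,y)$ therefore
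takes finitely many values and is constant. Thus $\partial_y(H|_\Sigma)=0$, which
contradicts the invertibility of $DH$.
\end{proof}

The next lemma is the source of the remaining lower bounds.

\begin{lemma}\label{lem:drop}
Let $N:\R^n\to\R^m$ be a KAN with $C^2$ edges, and let $Q$ be a homogeneous
quadratic map. Suppose that at some point $x_0$,
\begin{equation}\label{eq:jet}
N(x_0+x)=N(x_0)+Q(x)+o(|x|^2).
\end{equation}
\begin{enumerate}
\item[(a)] If $N$ has size $r$, then $Q$ is $(m,n,r)$-compressible.
\item[(b)] If $N$ has width at most $w=n+m-\delta$, then for some $1\le k\le n$ the
map $Q$ is both $(\delta,k,w)$-compressible and $(\delta-k,k,0)$-compressible.
\end{enumerate}
\end{lemma}

\begin{proof}
Each node has an expansion $c+\ell(x)+q(x)+o(|x|^2)$ at $x_0$, with $\ell\in V$ and
$q\in S^2V$. Let $J_l\subset V\oplus S^2V$ be the span of the polynomials $\ell+q$
of the nodes $x^{(l)}_i$. Let $U_l$ be the span of their linear parts $\ell$, let
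$T_l\subset S^2U_l$ be the span of the $n_l$ squares $\ell^2$, and put
$W_l=J_l\cap S^2V$. By rank--nullity,
\begin{equation}\label{eq:capacity}
\dim U_l+\dim W_l=\dim J_l\le n_l .
\end{equation}
An edge $\phi$ sends the above expansion to
\[
\phi(c)+\phi'(c)(\ell+q)+\tfrac12\phi''(c)\ell^2+o(|x|^2).
\]
Hence $J_{l+1}\subset J_l+T_l$ and $V=U_0\supset U_1\supset\dots\supset U_L=0$.
Each $Q_\lambda$ lies in $J_L\subset J_l+T_l+\dots+T_{L-1}$. Since $Q_\lambda$ and
the elements of the $T_i$ have no linear part,
\begin{equation}\label{eq:tail}
Q_\lambda\in W_l+T_l+\dots+T_{L-1}\qquad(\lambda\in\R^m,\ 0\le l\le L).
\end{equation}
As $W_0=0$, the case $l=0$ proves (a).

For (b), let $l$ be the last index with $U_l=V$. Put $U=U_{l+1}$, and let $k\ge1$ be
its codimension. All $T_i$ with $i>l$ lie in $S^2U$. Applying \eqref{eq:tail} at $l$
and at $l+1$ gives
\[
Q_\lambda\in W_l+T_l+S^2U,\qquad Q_\lambda\in W_{l+1}+S^2U .
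\]
By \eqref{eq:capacity}, $\dim W_l\le m-\delta$ and $\dim W_{l+1}\le m-\delta+k$.
So the linear map $\lambda\mapsto Q_\lambda$ has a kernel of dimension at least
$\delta$ modulo $T_l+S^2U$, and of dimension at least $\delta-k$ modulo $S^2U$.
\end{proof}

In the constructions we regard the nodes as registers whose contents change from
layer to layer. An affine map of the registers takes one layer. A \emph{shear} adds
to one register a polynomial of degree at most two in the others. It takes two
layers with quadratic edges and no additional register. The first layer makes an
invertible linear change of the other registers that diagonalizes the quadratic
part. The second adds the resulting univariate terms and undoes the change.

\begin{lemma}\label{lem:basic}
Let $F:\R^n\to\R^m$ be quadratic. Suppose that $Q$ is $(d,d,r)$-compressible, with
$\ell_1,\dots,\ell_r$ in \eqref{eq:compress} linearly independent. Then $F$ is a KAN
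with quadratic edges and width at most $n+m-d$.
\end{lemma}

\begin{proof}
Extend the $\ell_i$ to a basis of $V$, and let $s$ be a basis of $U$. After an
invertible linear change of the outputs, we have $F_b=G_b+p_b(s)$ for $b\le d$. Here
$p_b$ is a quadratic form and $G_b$ is a sum of univariate quadratic polynomials in
the $\ell_i$. Use shears to load $F_{d+1},\dots,F_m$ into $m-d$ new registers,
initially zero. Change the $n$ state registers to $\ell_1,\dots,\ell_n$. One layer
replaces these by the $n$ quantities $s,G_1,\dots,G_d$. Shears add the $p_b(s)$, and
a last linear layer produces the original outputs.
\end{proof}

\begin{theorem}\label{thm:small}
\leavevmode
\begin{enumerate}
\item[(a)] Every quadratic field on $\R^3$ is a KAN with quadratic edges and width
at most $4$. No KAN with $C^2$ edges and width $3$ agrees with the Euler top
\eqref{eq:euler} near the origin.
\item[(b)] The Hopf map \eqref{eq:hopf} is a KAN with quadratic edges and width
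$5$. No KAN with $C^2$ edges and width $4$ agrees with it near the origin.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We verify the hypothesis of Lemma~\ref{lem:basic} with $d=2$. The determinant
of $Q_\lambda$ is an odd function of $\lambda\in\R^3$, so $q_1=Q_\lambda$ is
degenerate for some $\lambda\neq0$. Take $q_2=Q_\mu$ with $\mu$ independent of
$\lambda$. If $q_1$ has rank at most one, choose a line $U$ with $q_1\in S^2U$ and
diagonalize $q_2$.

Otherwise choose coordinates in which $q_1=\pm x^2\pm y^2$, and take $U=\R y$. If
$q_2$ does not involve $z$, use the forms $x$ and $x+y$. If it does, we may assume
that it contains $z^2$ or $yz$, after exchanging the names of $x$ and $y$ if
necessary. For some $c$, the restriction of $q_2+cy^2$ to the plane $x=0$ is then
nondegenerate. Completing squares makes $q_2+cy^2$ diagonal in a basis
$x,\ell_2,\ell_3$, as required.

For the lower bound, apply Lemma~\ref{lem:drop}(b) with $\delta=w=3$. The map
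$\lambda\mapsto Q_\lambda$ is an isomorphism onto $P=\spn\{yz,zx,xy\}$, and $P$
contains no nonzero square. If $k=3$, then $P$ equals the span of three squares,
which is impossible. If $k=2$, then $(1,2,0)$-compressibility puts a nonzero square
in $P$, which is again impossible. If $k=1$, then a two-dimensional subspace of $P$
has a common kernel vector $\kappa\ne0$, say with $\kappa_1\ne0$. But if $\kappa$ is
in the kernel of $a_1yz+a_2zx+a_3xy$, then $a_2\kappa_1+a_1\kappa_2=0$ and
$a_3\kappa_1+a_1\kappa_3=0$. These equations leave only one dimension.

(b) For the upper bound, apply Lemma~\ref{lem:basic} with $d=2$ to the first and
third outputs, using $2\operatorname{Re}(z_1\bar z_2)=|z_1+z_2|^2-|z_1|^2-|z_2|^2$.
The real and imaginary parts of $z_2$ span $U$, and those of $z_1$ and $z_1+z_2$ are
the $\ell_i$.

For the lower bound, note that $Q_\lambda$ has rank $4$ whenever $\lambda\neq0$,
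because it is given by a nonzero traceless Hermitian $2\times2$ matrix.
Lemma~\ref{lem:drop}(b) with $\delta=3$ and $w=4$ therefore forces $k\ge3$. Then
$\dim U\le1$, and the three-dimensional space of the $Q_\lambda$ lies in the span of
five squares. It meets the span of three of these squares nontrivially. This gives a
nonzero $Q_\lambda$ of rank at most $3$, a contradiction.
\end{proof}

The main theorem needs two further lemmas. The first is a dimension count of the
kind commonly used for generic tensor rank.

\begin{lemma}\label{lem:count}
Let $1\le j,k\le n$ and $r\ge0$, and put
\[
c(j,k,r)=j\Bigl(kn-\frac{k(k-1)}2\Bigr)-j(n-j)-k(n-k)-r(n-1+j).
\]
If $c(j,k,r)>0$, then a generic homogeneous quadratic field on $\R^n$ is not
$(j,k,r)$-compressible.
\end{lemma}

\begin{proof}
We may take the $\ell_i$ in \eqref{eq:compress} to be nonzero. The choices of $E$,
$U$ and the lines $\R\ell_i$ form a real algebraic manifold of dimension
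$j(n-j)+k(n-k)+r(n-1)$. The codimension of $S^2U$ in $S^2V$ is $kn-k(k-1)/2$. For
each choice, the fields satisfying \eqref{eq:compress} thus form a linear subspace
of codimension at least $j\bigl(kn-k(k-1)/2-r\bigr)$. The union of this
semialgebraic family is a semialgebraic set of codimension at least $c(j,k,r)$. A
semialgebraic set has the same dimension as its Zariski closure
\citep[Section~2.8]{bcr}, so the union lies in a proper algebraic subset.
\end{proof}

\begin{lemma}\label{lem:syzygy}
Let $t_a$, $a\in\Z/d\Z$, be variables. For $1\le b\le d/2$ put
\[
\omega_{ba}(t)=t_{a+1}t_{a+b}-t_{a-1}t_{a+b-1}.
\]
Then $\sum_at_a\omega_{ba}=0$ for each $b$, and the $d\lfloor d/2\rfloor$ forms
$\omega_{ba}$ are linearly independent over $\R$.
\end{lemma}

\begin{proof}
Shifting $a$ by one turns $\sum_at_at_{a-1}t_{a+b-1}$ into
$\sum_at_at_{a+1}t_{a+b}$, which proves the identity. Call the cyclic distance
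between $i$ and $j$ the gap of $t_it_j$. The two monomials of $\omega_{ba}$ have
gaps $b-1$ and $b$. In a nontrivial linear relation, let $b$ be the least first
index that occurs. The only monomials of gap $b-1$ in the relation are the
$t_{a+1}t_{a+b}$. They are distinct for distinct $a$, since $0\le 2(b-1)<d$. Their
coefficients must therefore vanish, a contradiction.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $n\ge2$. A generic homogeneous quadratic field $Q$ on $\R^n$ has the following
properties.
\begin{enumerate}
\item[(a)] Every KAN with $C^2$ edges that satisfies \eqref{eq:jet} at some point
has width greater than $2n-\sqrt{2n}-\frac52$ and size greater than $n^2/4$. In
particular, it has more than $n/8$ layers if its width is at most $2n$.
\item[(b)] Let $d$ be the largest integer with $d(d+3)\le2n$. Every quadratic field
$F$ with quadratic part $Q$ is represented on $\R^n$ by a KAN with quadratic edges,
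$O(n)$ layers, and width $2n-d<2n-\sqrt{2n}+\frac52$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
For $r\le n^2/4$ we have $c(n,n,r)=n^2(n+1)/2-r(2n-1)>0$. The size bound follows
from Lemmas~\ref{lem:drop}(a) and~\ref{lem:count}.

Put $\tau=\sqrt{2n}$ and $\delta=\lceil\tau+\frac52\rceil=\tau+\theta$, so that
$\frac52\le\theta<\frac72$. Since $2n-\delta+1>2n-\tau-\frac52$, it is enough to
exclude width at most $2n-\delta$. If $\delta>n$, the input layer already excludes
it. Suppose then that $\delta\le n$ and that such a network exists. Let $k$ be given
by Lemma~\ref{lem:drop}(b). There are three cases.

If $k=1$, then $Q$ is $(\delta-1,1,0)$-compressible, and
$c(\delta-1,1,0)=(\delta-1)^2-n+1>0$.

If $2\le k\le\delta-2$, then $Q$ is $(2,2,0)$-compressible, and $c(2,2,0)=6$.

If $k\ge\delta-1$, then $Q$ is $(\delta,\delta-1,2n-\delta)$-compressible. Expanding
gives
\begin{align*}
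2c(\delta,\delta-1,2n-\delta)
&=2n\bigl((\delta-1)(\delta-3)-2n\bigr)-\delta(\delta-1)(\delta-8)+2\\
&=(2\theta-5)\tau^3+(\theta-3)(\theta-4)\tau^2
 +\bigl(19-3(\theta-3)^2\bigr)\tau+\theta(\theta-1)(8-\theta)+2 .
\end{align*}
The last three terms are positive. For $\theta\le3$ the first two are nonnegative,
and for $\theta>3$ their sum is at least $\tau^3-\tau^2/4>0$.

By Lemma~\ref{lem:count}, a generic $Q$ has none of these three compressibility
properties. This proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
We have $d\ge1$ and $(d+\frac52)^2>(d+1)(d+4)>2n$, which gives the stated
inequality. Put $D=d(d+1)/2$, so that $D+d\le n$. Split the coordinates as
$x=(s,t)$, with $s\in\R^{n-d}$ and $t=(t_a)_{a\in\Z/d\Z}$. Below, the indices
$a,e,i$ range over $\Z/d\Z$, and $b$ ranges over $1,\dots,d$.

\emph{Step 1: a normal form.} Each component of $F$ is uniquely of the form
\[
q(t)+\sum_it_im_i(s)+p(s),
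\]
with $q$ a quadratic form, the $m_i$ affine, and $\deg p\le2$. Our first condition
on $Q$ is that the parts $q$ of $F_1,\dots,F_D$ form a basis of the quadratic forms
in $t$. An invertible linear change then replaces these $D$ outputs by
\begin{equation}\label{eq:v}
v_{ae}+p_{ae}(s),\qquad\text{where}\quad v_{ae}=t_at_e+\sum_it_i\,m_{aei}(s).
\end{equation}
They are indexed by unordered pairs, so $v_{ae}=v_{ea}$ and $m_{aei}=m_{eai}$.
Subtracting a unique combination of them from $F_{D+b}$ replaces that output by
\[
g_b=\sum_at_aM_{ba}(s)+p_b(s),
\]
with $M_{ba}$ affine. Our second condition is that the linear parts of the $M_{ba}$
with $b>d/2$ are linearly independent. There are $d\lceil d/2\rceil\le D\le n-d$ of
them.

The two conditions involve only $Q$. After denominators are cleared, they define a
Zariski-open set. This set is nonempty: take the monomials $t_at_e$ for
$F_1,\dots,F_D$, and distinct coordinates of $s$ for the $M_{ba}$ with $b>d/2$. So
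both conditions hold for generic $Q$.

\emph{Step 2: an identity.} For $b\le d/2$ put
\[
\Omega_{ba}(v)=v_{a+1,a+b}-v_{a-1,a+b-1}.
\]
By Lemma~\ref{lem:syzygy}, these are independent linear forms in the $D$ symbols
$v_{ae}$. Substituting \eqref{eq:v} gives
$\Omega_{ba}(v)=\omega_{ba}(t)+\sum_et_e\mu_{bae}(s)$ with $\mu_{bae}$ affine. We
now use $\sum_at_a\omega_{ba}=0$, and then \eqref{eq:v} once more to eliminate
$t_at_e$:
\[
\sum_at_a\Omega_{ba}(v)=\sum_{a,e}\mu_{bae}(s)\,t_at_e
=R_b(s,v)-\sum_it_i\,\nu_{bi}(s).
\]
Here
\[
R_b(s,v)=\sum_{a,e}\mu_{bae}(s)\,v_{ae},\qquad
\nu_{bi}(s)=\sum_{a,e}\mu_{bae}(s)\,m_{aei}(s),
\]
and both have degree at most two in the displayed arguments. Define
\[
y_{ba}=\begin{cases}
\Omega_{ba}(v)+\nu_{ba}(s)+M_{ba}(s),& b\le d/2,\\
M_{ba}(s),& b>d/2,
\end{cases}
\]
and set $R_b=0$ for $b>d/2$. For every $b$ we obtain, identically in $x$,
\begin{equation}\label{eq:key}
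g_b=\sum_at_ay_{ba}+p_b(s)-R_b(s,v).
\end{equation}

\emph{Step 3: the $y_{ba}$ are coordinates.} Regard $s$ and $v$ as independent
registers. First make an invertible linear change of the $v$-registers so that the
$\Omega_{ba}$ are among them. Next add $\nu_{ba}(s)+M_{ba}(s)$ to each $\Omega_{ba}$
by a shear. Finally make an invertible affine change of the $s$-registers so that
the $M_{ba}$ with $b>d/2$ are among them. This is possible by the second condition
of Step 1. Call the composite map $\Psi$. It places the $y_{ba}$ in $d^2$ distinct
registers. Both $\Psi$ and $\Psi^{-1}$ consist of two affine maps and at most $D$
shears.

\emph{Step 4: the network.} Keep $(s,t)$ in $n$ registers. Use shears to load the
$v_{ae}$, and the outputs $F_j$ with $j>D+d$, into $n-d$ further registers. No other
register will be used, so the width is $2n-d$.

Apply $\Psi$. With one linear layer, replace each $y_{ba}$ by $u_{ba}=y_{ba}+t_a$.
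The next layer restores $y_{ba}=u_{ba}-t_a$, and at the same time overwrites the $d$
registers of $t$ with the $d$ quantities
\[
\frac12\sum_a\bigl(u_{ba}^2-t_a^2\bigr)=\sum_at_ay_{ba}+\frac12\sum_ay_{ba}^2 .
\]
All other registers are copied. This is a KAN layer with quadratic edges.

Remove the terms $\frac12\sum_ay_{ba}^2$ by $d$ shears, and apply $\Psi^{-1}$ to
recover $(s,v)$. By \eqref{eq:key}, another $d$ shears produce $g_1,\dots,g_d$. Then
$D$ shears add $p_{ae}(s)$ to $v_{ae}$. A final linear layer undoes the change of
outputs from Step 1 and returns $F$. The network uses at most $(n-d)+3D+2d\le4n$
shears and a bounded number of other layers.
\end{proof}

The last theorem needs no genericity. Its proof uses the maximal-rank argument of
\citet{flanders}, in a manner familiar from the study of locally linearly dependent
operators \citep{bresar}.

\begin{theorem}\label{thm:all}
Every quadratic field on $\R^n$, $n\ge2$, is a KAN with quadratic edges and width at
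most $2n-\lfloor\sqrt{n/2}\rfloor$.
\end{theorem}

\begin{proof}
Put $d=\lfloor\sqrt{n/2}\rfloor$. We verify the hypothesis of
Lemma~\ref{lem:basic}. Write $Q_\lambda(x)=x^\top B_\lambda x$ with $B_\lambda$
symmetric, and fix a subspace $E_0\subset\R^n$ of dimension $2d-1$. For an
$n\times d$ matrix $\kappa$ with columns $\kappa_a$, define
\[
\Gamma_\kappa:E_0^d\to\R^n,\qquad
\Gamma_\kappa(\lambda^1,\dots,\lambda^d)=\sum_aB_{\lambda^a}\kappa_a .
\]
Choose $\kappa$ so that $\Gamma_\kappa$ has maximal rank, and let $I$ be its image.
Then $\dim I\le d(2d-1)\le n-d$. Put
$E_1=\{\lambda\in E_0:\operatorname{im}B_\lambda\subset I\}$.

We claim that $\ker\Gamma_\kappa\subset E_1^d$. Let $\xi\in\ker\Gamma_\kappa$, and
choose $\xi_i$ such that the $\Gamma_\kappa\xi_i$ form a basis of $I$. Suppose that
$\Gamma_{\kappa'}\xi\notin I$ for some $\kappa'$. For small $\varepsilon\ne0$, the
vectors $\Gamma_{\kappa+\varepsilon\kappa'}\xi_i$ and
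$\varepsilon^{-1}\Gamma_{\kappa+\varepsilon\kappa'}\xi=\Gamma_{\kappa'}\xi$ are then
independent, contrary to maximality. Hence $\Gamma_{\kappa'}\xi\in I$ for every
$\kappa'$. Taking $\kappa'$ with a single nonzero column proves the claim.

If $\dim E_1\ge d$, then $Q$ is $(d,d,0)$-compressible. Indeed, for
$\lambda\in E_1$ the form $Q_\lambda$ lies in $S^2U$, where
$U=\{x\mapsto y^\top x:y\in I\}$ has codimension at least $d$.

Otherwise choose $E\subset E_0$ of dimension $d$ with $E\cap E_1=0$, and let
$B_1,\dots,B_d$ be the matrices belonging to a basis of $E$. By the claim, the $d^2$
vectors $B_b\kappa_a$ are independent. In particular, each $B_b$ has rank at least
$d$, so $\det(\kappa^\top B_b\kappa)$ is a nonzero polynomial in $\kappa$. After a
small perturbation of $\kappa$, every $C_b=\kappa^\top B_b\kappa$ is invertible and
the $d^2$ vectors are still independent.

Let $U$ consist of the linear forms that vanish on the columns of $\kappa$. It has
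codimension $d$. The symmetric matrix $B_b-B_b\kappa C_b^{-1}\kappa^\top B_b$
annihilates these columns, so
\[
x^\top B_bx-(\kappa^\top B_bx)^\top C_b^{-1}(\kappa^\top B_bx)\in S^2U .
\]
Diagonalizing $C_b^{-1}$ writes the subtracted term as a combination of $d$ squares
of linear forms. These forms are a basis of the span of the $\kappa_a^\top B_bx$,
$1\le a\le d$. The $d^2$ forms obtained for $b=1,\dots,d$ are therefore independent,
and Lemma~\ref{lem:basic} applies.
\end{proof}

\end{document}
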